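# Found in Tokenization: Random Walks of Length $n^{1/4+o(1)}$ Determine Almost Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers often describe a node by the probabilities that a random walk returns to it after $1,\dots,t$ steps. Specially built pairs of graphs share these tokens for every $t$, so this tokenization is regarded as lossy. We determine how lossy it is on typical graphs, and find a phase transition at $t=n^{1/4+o(1)}$. For almost every $n$-node graph, tokens of length $n^{1/4}\log^{18}n$ determine the graph among all graphs. At length $n^{1/4}/\log n$, no model predicts the edges asymptotically better than chance. Unnormalized closed-walk counts need length at least $n^{1/2-o(1)}$, so dividing by the degrees saves a polynomial factor. At the threshold, $n^{1+o(1)}$ bits per token suffice, as in an adjacency row. The proof shows that random-walk tokens contain a truncated spectral tokenization over the $p$-adic numbers, for many primes $p$ at once.

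## 1 Introduction

A transformer sees a graph only through its tokens. Whatever the tokenization discards is unavailable at every depth and width. The first question about a tokenization is therefore whether it determines the graph, and at what token dimension.

Bechler-Speicher et al. (2026) compare three basic choices. Adjacency rows and full Laplacian eigendecompositions are lossless, with dimension $\Theta(n)$. Random-walk tokens have an adjustable dimension $t$, and need no choice of node order or eigenbasis. Those authors use a planar and a non-planar graph to show that random-walk tokens are lossy for every $t$, and conclude that they cannot be converted into either of the other two.

Such examples do not say whether the loss is typical, or how it depends on the walk length. Short walks appear to carry little information. A random graph mixes in a constant number of steps, and its closed-walk counts have too few bits to identify it unless $t\ge n^{1/2-o(1)}$.

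In this paper, we show that much shorter walks suffice, and we find the exact exponent. The additional information comes from the prime factors of the degrees. Our contributions are:

1. We prove that random-walk tokens of length $n^{1/4}\log^{18}n$ determine almost every graph. No assumption is made on the competing graph.
2. We prove that the exponent $1/4$ is optimal. Below it, only a vanishing fraction of the information in the graph survives.
3. We separate return probabilities from closed-walk counts, and bound the numerical precision needed for recovery from both sides.
4. We deduce that the same threshold governs conversion to adjacency and spectral tokens, and universality of transformers on almost all graphs.

These results are asymptotic and information-theoretic. We do not give an efficient decoder.

## 2 Related Work

**Random-Walk Tokenization and Its Expressivity.** Return probabilities are used in graph kernels (Zhang et al., 2018), graph neural networks (Dwivedi et al., 2022) and graph transformers (Rampášek et al., 2022). Their worst-case power is bounded by the two-dimensional Weisfeiler–Leman test (Zhou et al., 2023; Bao et al., 2025). Flora et al. (2026) study the worst-case effect of truncating positional encodings. We ask instead what the tokens retain about almost every graph.

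**Invariants That Determine Almost All Graphs.** The matrix counting all walks of each length below $n$ from each node determines almost every graph (O'Rourke and Touri, 2016; Liu and Siemons, 2019). Arvind et al. (2024) deduce the same for Fürer's weak spectral invariant, and ask whether closed-walk counts at the nodes suffice. Our theorem answers the random-walk analogue of their question, with the optimal exponent for the length. Xiang (2026) proves that the spectra of a graph and its complement determine almost every graph. These invariants involve open walks, and lengths of order $n$. Fuhlbrück et al. (2024) show that closed walks of length at most four distinguish the nodes of a random graph. Theorem 2 shows that determining its edges takes far longer walks.

**Random Matrices and Randomness Extraction.** We use anti-concentration bounds of Odlyzko (1988) and Halász (1977); see also Ferber, Jain and Zhao (2022). Our analysis modulo a prime adapts decoupling (Costello et al., 2006), passage to minors (Tao and Vu, 2017), and the counting of structured vectors (Campos et al., 2021). Related finite-field results appear in Ferber, Jain, Sah and Sawhney (2021) and Xiang (2026). Our query process is inspired by alternating extraction (Dziembowski and Pietrzak, 2007). We also use a product argument in the style of Erdős (1934), and a crude form of estimates for graphs with given degrees (cf. McKay, 2011). We prove the versions we need.

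## 3 Graph Tokenizations

### 3.1 Preliminaries

Graphs are simple and undirected, with node set $[n]$. We write $A$ for the adjacency matrix, $d_v$ for the degree of $v$, and $D$ for the degree matrix. A property holds *with high probability* (w.h.p.), or for *almost every graph*, if its probability under the uniform distribution $G(n,1/2)$ tends to one. The symbol $\log$ denotes the binary logarithm.

We use the transformer model of Bechler-Speicher et al. (2026), with ReLU activations. Each layer has softmax attention followed by a two-layer MLP, both with residual connections.

### 3.2 Tokenizations

**Random-walk tokenization.** Let $P=D^{-1}A$, with a zero row at any isolated node, and put $r_k(v)=(P^k)_{vv}$. The token of length $t$ at $v$ is $(r_1(v),\dots,r_t(v))$.

**Closed-walk tokenization.** The token at $v$ is $(A_{vv},\dots,(A^t)_{vv})$.

**Adjacency and spectral tokenizations.** The adjacency token at $v$ is row $v$ of $A$. The spectral token lists the eigenvalues of $D-A$ and the coordinates at $v$ of an orthonormal eigenbasis.

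## 4 Theoretical Results

We give the recovery theorem, then the matching lower bound, then the consequences for transformers. All proofs are in Appendix A.

### 4.1 The Power of Random-Walk Tokenization

**Theorem 1 (Losslessness on Almost Every Graph).** *Let $t=\lceil n^{1/4}\log^{18}n\rceil$. With high probability, $G\sim G(n,1/2)$ has the following property. If $H$ is any graph on $[n]$ with*
$$r_k^H(v)=r_k^G(v)\qquad\text{for all }v\in[n]\text{ and }k\le t,$$
*then $H=G$. It is enough that these equalities hold up to an error of $2^{-n^{3/4}\log^{20}n}$.*

Relabelling $H$ shows that the unordered multiset of tokens determines $G$ up to isomorphism. The tokens can be stored in $n^{1+o(1)}$ bits per node. Any tokenization that determines almost every graph needs $\Omega(n)$.

**Proof Intuition.** Many degrees $d$ have a prime factor $p$ that divides no other degree. Let $S$ be the set of nodes of degree $d$. In the $p$-adic metric $1/d$ is large, so $P$ typically has $|S|$ dominant eigenvalues. Each further step of the walk reveals another $p$-adic digit of their eigenvectors. The tokens show only squares of eigenvector entries. We remove the sign ambiguity by studying the graph induced on $S$ modulo $p$.

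Up to logarithms, we use $n^{1/2}$ sets $S$ of size $n^{1/4}$, and $n^{1/4}$ digits of each eigenvector. The eigenvector equations then impose more than $n$ congruences on every adjacency row.

The main difficulty is that the coefficients of these congruences depend on the graph, and exposing all of them uses up its randomness. We instead fix a candidate difference $w$ between a row of $G$ and the same row of $H$, and follow $w^\top P^k$. This exposes only $o(n^2)$ bits, while every three steps force $w$ to pass a new and unlikely test.

### 4.2 The Limitations of Short Walks and Low Precision

**Theorem 2 (Failure of Recovery).** *Consider any of the following inputs:*

1. *exact random-walk tokens of length $t\le n^{1/4}/\log n$;*
2. *exact closed-walk tokens of length $t\le n^{1/2}/\log n$;*
3. *random-walk tokens of any length, rounded to the nearest multiple of $2^{-b}$, for an integer $2\log n\le b\le\sqrt n$.*

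*For every decoder from such inputs to graphs on $[n]$, w.h.p. the output disagrees with every isomorphic copy of $G\sim G(n,1/2)$ on at least $(\frac12-o(1))\binom n2$ pairs.*

**Proof Intuition.** There are about $\sqrt n$ distinct degrees, so $r_k(v)$ has about $k\sqrt n$ bits. A token thus has about $t^2\sqrt n$ bits, which reaches $n$ at $t\approx n^{1/4}$. A closed-walk token has only about $t^2$ bits. Under rounding, rapid mixing makes the later coordinates redundant.

### 4.3 Conversions Between Tokenizations

**Corollary 3 (Threshold for Universality).** *With random-walk tokens of length $t\ge n^{1/4}\log^{18}n$, a two-layer transformer of sufficient width and precision computes any given isomorphism-invariant task on almost every graph. Such a transformer can also output the adjacency or spectral tokens of a canonically relabelled copy of almost every graph.*

*For $t\le n^{1/4}/\log n$, there is a binary isomorphism-invariant task on which every model has accuracy at most $\frac12+o(1)$.*

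**Proof Intuition.** One attention layer collects the multiset of tokens, which determines the graph by Theorem 1. Below the threshold, many isomorphism classes share each typical input, so a random labelling of the classes cannot be predicted.

## 5 Conclusion

On almost every graph, random-walk tokenization passes from losing nearly everything to losing nothing at length $n^{1/4+o(1)}$. Beyond that length, exact collisions are exceptional. Low numerical precision, in contrast, causes typical loss at every length.

Three questions remain open. Can the graph be recovered in polynomial time near the threshold? What is the correct power of $\log n$, which we have not optimized? What happens on sparse graphs, and on regular graphs, where all degrees have the same prime factors?

## A Proofs from Section 4

### A.1 Classification of Proof Methods

The proof of Theorem 1 has three parts. Sections A.2–A.4 develop probabilistic tools. Section A.5 extracts congruences from the tokens. Section A.6 shows that these congruences determine the graph. The other two results follow from counting and interpolation.

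All size parameters are assumed sufficiently large. We write $\mathbb Z_p$ for the $p$-adic integers, and call a rational number *$p$-integral* if it lies in $\mathbb Z_p$. The submatrix of $A$ with rows $U$ and columns $U'$ is $A[U,U']$.

We use two bounds on the probability that a uniform $0/1$ vector satisfies $k$ linear equations over $\mathbb F_p$.

**(F1)** If the equations are independent, the probability is at most $2^{-k}$, since the other variables determine the $k$ pivot variables.

**(F2)** If the coefficient matrix has $R$ disjoint sets of $k$ independent columns, the probability is at most $(1/p+O(R^{-1/2}))^k$. Indeed, Fourier inversion and Hölder's inequality over the $R$ sets bound it by $\big(\frac1p\sum_{x=0}^{p-1}|\cos(\pi x/p)|^R\big)^k$.

### A.2 Degree Classes

Let $\mathcal I$ be the set of integers within $\sqrt{n\ln n}$ of $(n-1)/2$, and let $L$ be their product. Thus $\log L=O(\sqrt n\log^{3/2}n)$.

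Call $d\in\mathcal I$ *rough* if it has a prime factor $p>2\sqrt{n\ln n}$. Then $p^2\nmid d$, and the elements of $\mathcal I$ are distinct modulo $p$. A *class* is the set of all nodes of one rough degree $d$, and $p$ is its *prime*.

**Lemma 1.** *With high probability:*

1. *All degrees lie in $\mathcal I$, none occurs more than $n^{0.9}$ times, and two consecutive integers above $n/2$ occur as degrees.*
2. *There are at least $n^{0.44}$ classes of size one.*
3. *There are $\Omega(\sqrt{n/\log n})$ classes of size $\Theta(n^{1/5})$, called medium, and $\Omega(\sqrt{n/\log n})$ of size $\Theta(n^{1/4}\log^{17}n)$, called large.*

*Proof.* Hoeffding's inequality puts all degrees in $\mathcal I$. Let $Z_d$ count the nodes of degree $d$, and let $\mu(d)=\mathbb EZ_d$. On $\mathcal I$, consecutive binomial probabilities have ratio $1+O(\sqrt{\log n/n})$. The mean $\mu$ falls from $\Theta(\sqrt n)$ at the centre to $O(1/n)$ at the upper end.

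Two degrees are independent given the status of the edge between their nodes. Hence every sum $Z$ of distinct $Z_d$, $d\in\mathcal I$, satisfies
$$\mathbb EZ(Z-1)=(1+O(\log n/n))(\mathbb EZ)^2.\tag{1}$$
In particular $\sum_{d\in\mathcal I}\mathbb EZ_d^2=O(n^{3/2})$, which gives the bound $n^{0.9}$.

Let $\mu_0$ be $n^{-1/20}$, $n^{1/5}$ or $n^{1/4}\log^{17}n$, and let $C$ be a large constant. The upper half of $\mathcal I$ contains $g=\lceil C\sqrt{n/\ln n}\rceil$ consecutive integers on which $\mu=\Theta(\mu_0)$. Their product is at least $(n/2)^g$. The exponent of a prime $q$ in it exceeds that in $g!$ by at most $\log_qn$. By Chebyshev's prime bound, the primes up to $2\sqrt{n\ln n}$ contribute at most
$$g\ln g+O(\sqrt{n\ln n})\le0.7\,g\ln n$$
to the natural logarithm of the product. So at least $g/4$ of these integers are rough.

For the two larger values of $\mu_0$, (1) shows that w.h.p. all but $o(g)$ of the $g$ integers have $Z_d\in[\mu(d)/2,2\mu(d)]$. This gives part 3 and the consecutive degrees. For $\mu_0=n^{-1/20}$, w.h.p. $\Theta(g\mu_0)$ nodes have one of the rough degrees. The expected number of pairs among them with equal degrees is $O(g\mu_0^2)$. This gives part 2. ∎

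**Lemma 2.** *With high probability, every $H$ whose tokens are within $n^{-6}$ of those of $G$ for $k\le20$ has the same degree as $G$ at every node.*

*Proof.* W.h.p. $\|A-\frac12\mathbf 1\mathbf 1^\top\|_2=O(\sqrt n)$ (Füredi and Komlós, 1981). So all eigenvalues of $P$ but one are $O(n^{-1/2})$. For any graph without isolated nodes, the spectral theorem gives
$$\Big|r_k(v)-d_v\Big/\sum\nolimits_ud_u\Big|\le\lambda^k,\tag{2}$$
where $\lambda$ is the largest modulus of an eigenvalue of $P$ after removing one copy of $1$.

Since $r_2^G(v)\ge1/n$, the graph $H$ has no isolated node. Also $\operatorname{tr}P_H^4=1+O(1/n)$, so $\lambda_H=O(n^{-1/4})$. By (2) with $k=20$, the stationary probabilities of the two graphs differ by $O(n^{-5})$. Their denominators are below $n^2$, so they are equal. Thus the degrees of $H$ are those of $G$ times a common factor. Consecutive degrees force this factor to be an integer, and a degree above $n/2$ forces it to be one. ∎

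Call a degree sequence $\mathbf d$ *typical* if it satisfies Lemma 1 and has probability at least $n^{-2n}$. The degree sequence is typical w.h.p.

**Lemma 3.** *Let $\mathbf d$ be typical. If an event $E$ depends on a fixed set of at most $n^{0.8}$ pairs, covering at most $n^{0.55}$ nodes, then*
$$|\Pr(E\mid\mathbf d)-\Pr(E)|=O(n^{-0.05})\sqrt{\Pr(E)}.$$

*Proof.* Let $\pi$ be the conditional law of the edge pattern on these pairs. Call a graph *uniform* if all node sets $U,U'$ have $|U||U'|/2\pm n^{1.51}$ ordered adjacent pairs between them. By Hoeffding's inequality, non-uniform graphs have conditional probability at most $\gamma=\exp(-n^{1.01})$.

Let patterns $F,F'$ differ only at $uv$. Consider the switching that replaces edges $uv,xy$ by previously absent edges $ux,vy$, where $x,y$ are not covered nodes. It preserves degrees and changes the pattern only at $uv$. A uniform graph containing $uv$ admits $(1+O(n^{-0.45}))n^2/8$ such switchings. The same estimate counts the reverse switchings in a uniform graph without $uv$. Double counting gives
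$$\pi(F)\le(1+O(n^{-0.45}))\pi(F')+O(\gamma).$$

Some pattern has mass at least $2^{-n^{0.8}}$, so all have mass at least $4^{-n^{0.8}}$. The term $O(\gamma)$ can therefore be absorbed. Each pair is then an edge with probability $\frac12+O(n^{-0.45})$, given the earlier pairs. The density of $\pi$ relative to the uniform law has second moment at most $(1+O(n^{-0.9}))^{n^{0.8}}=1+O(n^{-0.1})$. Apply Cauchy–Schwarz. ∎

### A.3 Adaptive Queries to a Random Graph

Let $p$ be a prime with $h^{1/2}\le p\le h^7$. Call $\mathcal F\subseteq\{0,1\}^{h\times h}$ *dense* if its density is at least $2^{-h^2/\log^5h}$.

Let $c\in[h/\log^2h,h]$ be an integer and let $\delta\ge2^{-50c}$. A vector $y\in\mathbb F_p^h$ is *$(c,\delta)$-fresh* for $\mathcal F$ if
$$\Pr_{\xi\in\mathcal F}(\xi y\in E)\le\delta$$
for every union $E$ of at most $2^{100c}$ affine subspaces of codimension $c$. When $c=h$ we say *$\delta$-fresh*. In that case $E$ is any set of at most $2^{100h}$ points.

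**Lemma 4.** *If $\mathcal F$ is dense, at most $2^{h/10}/\delta$ vectors are not $(c,\delta)$-fresh.*

*Proof.* Suppose the set $\mathcal Y$ of such vectors is larger, and choose a witness $E_y$ for each. Put $k=\lceil h/\log^3h\rceil$ and $R=\lceil\log h\rceil$. Call $(y_1,\dots,y_k)$ *separated* if each $y_i$ has Hamming distance more than $Rk$ from the span of its predecessors.

Every nontrivial combination of a separated tuple has more than $Rk$ nonzero entries. So we can greedily choose $R$ disjoint sets of $k$ coordinates, on each of which the tuple is independent. Over $\mathbb F_p$, the columns of $\xi$ in any one of these sets can give $(\xi y_1,\dots,\xi y_k)$ any value. Thus (F2) applies to the $kc$ equations that put each $\xi y_i$ in a prescribed affine subspace of codimension $c$. Since $\mathcal F$ has density at least $2^{-kc}$,
$$\Pr_{\xi\in\mathcal F}(\xi y_i\in E_{y_i}\text{ for all }i)\le(2^{101}\cdot o(1))^{kc}\le2^{-60kc}.\tag{3}$$

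Let $\nu(\xi)$ be the fraction of $y\in\mathcal Y$ with $\xi y\in E_y$, so $\mathbb E\nu>\delta$. Draw $y_1,\dots,y_k$ independently from $\mathcal Y$. At each step, separation excludes at most $p^k(hp)^{Rk}=2^{o(h)}$ vectors, which is at most a $\delta/2$ fraction of $\mathcal Y$. So the tuple is separated and satisfies all the conditions with probability at least
$$\mathbb E(\nu-\delta/2)_+^k\ge(\delta/2)^k.$$
This contradicts (3). ∎

**The query process.** Fix disjoint node sets $V_0,V_1,V_2$ of size $h$, called *blocks*, with subscripts modulo 3. The three bipartite graphs between them are the *sources*. Let $\eta$ denote all other entries of $A$. Suppose $\eta$ and the sources are independent, and each source is uniform on a set of density $2^{-O(h\log h)}$.

We reveal $\eta$ and then ask queries. A *query* is a rational vector $y$ determined by the history so far. The source between $U$ and $U'$ answers with $A[U',U]y_U$ and $A[U,U']y_{U'}$. The three answers determine $Ay$. We may also put a query to only two sources.

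Given any history, the sources remain independent. Each is uniform on the set of values consistent with its own answers, which we call its *state*.

In every application, the list of answers takes at most $2^{O(h^2/\log^6h)}$ values. A union bound over these lists shows that all states stay dense, except with probability $2^{-h^{3/2}}$. This error is included in the bounds below.

A *chain modulo $p$* is a subsequence of queries $y_0,y_1,\dots$, each $p$-integral on the blocks, with two properties:

- All queries asked between $y_k$ and $y_{k+1}$ are already determined when $y_k$ is asked.
- On the blocks, $y_{k+1}\equiv\Gamma Ay_k+u_k\pmod p$. Here $\Gamma$ is a fixed invertible diagonal matrix, and $u_k$ is determined when $y_k$ is asked.

A chain runs *forwards*, with $U_k=V_k$, or *backwards*, with $U_k=V_{-k}$. Its *active source* at step $k$ is $\xi_k=A[U_{k+1},U_k]$. We abbreviate $\xi_k(y_k)_{U_k}\bmod p$ to $\xi_ky_k$.

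The query $y_k$ is *fresh* if $(y_k)_{U_k}\bmod p$ is fresh for the state of $\xi_k$ just before it is asked. It is *stale* if that state is dense and it is not fresh.

**Lemma 5.** *Fix the history before $y_k$ is asked, and the values of the two inactive sources. There is a set $E$ of at most $2^{h/10}/\delta$ points such that $y_{k+1}$ can be $(c,\delta)$-stale only if $\xi_ky_k\in E$.*

*Proof.* The source $\xi_{k+1}$ is inactive at step $k$. By the first property, its state just before $y_{k+1}$ is asked is fixed. By the second, $(y_{k+1})_{U_{k+1}}\bmod p$ is a fixed injective function of $\xi_ky_k$. Apply Lemma 4. ∎

In particular, a $\delta_0$-fresh query has a stale successor with conditional probability at most $\delta_0$, for any admissible $(c,\delta)$.

### A.4 Random Graphs Modulo a Prime

Let $M$ be the adjacency matrix of $G(m,1/2)$ over $\mathbb F_p$, where $m^{1.9}\le p=O(m^5)$. Put
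$$s_0=m/\log^7m,\qquad \ell=\log^{10}m.$$
A vector is *flat* if all but at most $s_0$ of its entries are equal. A vector $b$ is *cyclic* if $b,Mb,M^2b,\dots$ span $\mathbb F_p^m$. Since $M$ is symmetric, a non-cyclic vector is orthogonal to an eigenvector over $\overline{\mathbb F}_p$.

**Lemma 6.** *With probability $1-2^{-\Omega(m)}$ the following holds. If $u$ is flat, $\dim U\le s_0$ and $MU\subseteq U+\langle u\rangle$, then $U$ contains no nonzero flat vector.*

*Proof.* Otherwise there are flat vectors $y_0\ne0$ and $u$, and scalars $\gamma_k$, such that the recursion $y_{k+1}=My_k+\gamma_ku$ makes $y_0,\dots,y_{\lfloor s_0\rfloor}$ dependent. There are $2^{o(m)}$ choices of these data. Fix one.

Take blocks of size $h=\lfloor m/3\rfloor$ with $y_0$ nonzero on $V_0$. Lift the $y_k$ to entries in $\{0,\dots,p-1\}$ and ask them as a forward chain. Use $\delta=2^{-h/4}$. Given the history and the inactive sources, the event that $y_{k+1}$ is stale or lies in the span of its predecessors confines $\xi_ky_k$ to at most $2^{h/2}$ points. For $k=0$ this has probability at most $2^{-h/2}$, by (F1). For a later fresh $y_k$ it has probability at most $\delta$. Take a union bound. ∎

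For $y\in\mathbb F_p^m$, put $\|y\|^2=\sum_i\operatorname{dist}(y_i/p,\mathbb Z)^2$. The triangle inequality holds for $\|\cdot\|$. For a uniform $0/1$ vector $a$,
$$|\mathbb E\,e^{2\pi i a^\top y/p}|\le e^{-2\|y\|^2}.\tag{4}$$

**Lemma 7.** *With probability $1-2^{-\Omega(m)}$ the following holds. If $u$ has at most $m^{1/10}$ nonzero entries, $\dim U\le m^{1/20}$ and $MU\subseteq U+\langle u\rangle$, then every nonzero $y\in U$ has $\|y\|^2>\sqrt m$.*

*Proof.* Let $Y\in\mathbb F_p^{m\times k}$ be a basis matrix of a counterexample. By Lemma 6, we may assume that its span has no nonzero flat vector. We have $MY=YC+u\gamma^\top$, with $2^{o(m)}$ choices of $(C,u,\gamma)$. Put
$$\mathcal L=\{\theta:\|Y\theta\|\le m^{1/4}\},\qquad\mathcal L'=\{\theta:\|Y\theta\|\le m^{0.3}\},\qquad\tau=|\mathcal L|\ge2.$$

*Probability for fixed data.* Sample coordinates at rate $m^{-1/4}$. Chernoff's inequality and a union bound over $\theta$ give a set $W$ with $|W|\le2m^{3/4}$ and $\|(Y\theta)_W\|^2\ge m^{1/4}/2$ for all $\theta\notin\mathcal L$. Condition on all edges except those between $W$ and its complement. By Fourier inversion and (4), the rows outside $W$ satisfy their equations independently, each with probability at most $2\tau p^{-k}$. The total probability is at most
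$$2^{o(m)}(2\tau p^{-k})^m.\tag{5}$$

*Number of matrices $Y$.* Take $0\ne\theta_0\in\mathcal L$. The average of $\|jY\theta_0\|^2$ over $j\in\mathbb F_p$ is at least $s_0/13>m^{0.6}$. Consecutive values of $\|jY\theta_0\|$ differ by at most $m^{1/4}$. So for each $1\le i\le m^{1/20}/6$, some $j_i$ has $\|j_iY\theta_0\|/m^{1/4}\in[4i,4i+1]$. The sets $j_i\theta_0+\mathcal L$ are disjoint subsets of $\mathcal L'$. Hence $|\mathcal L'|=\Omega(m^{1/20}\tau)$.

Let $F(z)$ be the average of $\cos(2\pi z\theta/p)$ over $\theta\in\mathcal L'$. The sum of $1-F$ over the rows of $Y$ is $O(m^{0.6})$, so all but $O(m^{0.6})$ rows have $F\ge3/4$. By Parseval, at most $16p^k/|\mathcal L'|$ points have $F\ge1/4$.

By Hoeffding's inequality, $F$ is uniformly within $1/4$ of the corresponding average $\tilde F$ over some list of $O(k\log p)$ vectors $\theta$. There are $2^{o(m)}$ such lists. The set $\{\tilde F\ge1/2\}$ has at most $16p^k/|\mathcal L'|$ points and contains all but $O(m^{0.6})$ rows. So the number of $Y$ with given $k,\tau$ is at most
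$$2^{o(m)}\big(O(m^{-1/20})\,p^k/\tau\big)^m.$$
Multiply by (5) and sum over the remaining $2^{o(m)}$ choices. ∎

**Lemma 8.** *With probability at least $1/(4\ell)$, the characteristic polynomial $\chi_M$ has no irreducible factor of degree at most $\ell$, and every coordinate vector $e_i$ is cyclic.*

*Proof.* Call an eigenvalue *low* if its degree over $\mathbb F_p$ is at most $\ell$, and *high* otherwise. Let $M^{(i)}$ be the minor without node $i$, and $a_i$ the deleted column without its diagonal entry.

*Step 1: common eigenvalues with a minor.* Let $\mathcal N_i(\lambda)$ be the event that $\ker(M^{(i)}-\lambda)$ is nonzero and orthogonal to $a_i$. Given $M^{(i)}$, take an eigenvector $x$ with entries in $\mathbb F_p(\lambda)$.

If $\lambda$ is high, the $\mathbb F_p$-span of the entries of $x$ is closed under multiplication by $\lambda$, so its dimension exceeds $\ell$. By (F1), $\Pr(a_i^\top x=0)\le2^{-\ell}$.

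If $\lambda$ is low, apply all $\mathbb F_p$-linear functionals to $x$ entrywise. This gives a nonzero invariant subspace of dimension at most $\ell$. When Lemma 7 holds, (4) gives $\Pr(a_i^\top x=0)\le2/p$. For the same reason, low eigenvectors of $M$ have at least $\sqrt m$ nonzero entries.

Thus $\mathcal N_i(\lambda)$ holds for some high $\lambda$ with probability at most $m2^{-\ell}$, and for some low $\lambda$ with probability $O(m/p)$.

Suppose $Mz=\lambda z$ and $z_i\ne0$. Each $x\in\ker(M^{(i)}-\lambda)$, extended by zero, satisfies
$$0=z^\top(M-\lambda)x=z_i\,a_i^\top x.$$
If $\dim\ker(M-\lambda)\ge2$, a nonzero such $x$ exists, so $\mathcal N_i(\lambda)$ holds throughout the support of $z$. Hence $M$ has a high eigenspace of dimension at least two with probability at most $m^22^{-\ell}$. By Markov's inequality, it has a low one with probability $O(m^{3/2}/p)$. The same bounds apply to its minors.

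If $\lambda$ is common to $M$ and $M^{(i)}$, and its eigenspace in $M^{(i)}$ is a line, then $\mathcal N_i(\lambda)$ holds. This follows from the last display if $z_i\ne0$, and from row $i$ of $Mz=\lambda z$ otherwise. So $M$ and $M^{(i)}$ share a high eigenvalue with probability at most $2m^22^{-\ell}$, and a low one with probability $O(m^{-0.4})$.

*Step 2: divisibility.* Fix $M'=M^{(m)}$ satisfying Lemma 7, and put $a=a_m$. Let $f$ be monic, coprime to $\chi_{M'}$, and of degree at most $m^{1/21}$. We claim that
$$\Pr(f\mid\chi_M)=p^{-\deg f}+O\big(2^{-m^{1/10}/4}\big).\tag{6}$$
By the Schur complement formula, $f\mid\chi_M$ exactly when $a^\top(x-M')^{-1}a=x$ in $\mathbb F_p[x]/(f)$. For a linear functional $\psi$ on this ring, let $R_\psi$ be the symmetric matrix obtained by applying $\psi$ entrywise to $(x-M')^{-1}$. With $\psi_j=\psi(x^j\,\cdot)$, we have
$$R_{\psi_{j+1}}=M'R_{\psi_j}+\psi(x^j)I.$$

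Fix a set $W$ of $\lfloor(m-1)^{1/10}\rfloor$ coordinates, and let $u\ne0$ be supported on $W$. The space $U$ of all vectors $R_\psi u$ satisfies $M'U\subseteq U+\langle u\rangle$. Lemma 7 gives $u\notin U$. If $R_\psi u=0$ with $\psi\ne0$, the recursion at the first $j$ with $\psi(x^j)\ne0$ would give $u\in U$. Hence $\|R_\psi u\|^2>\sqrt{m-1}$ for all $\psi\ne0$.

Now apply Cauchy–Schwarz with an independent copy $a'_W$ of $a_W$, and use (4) on the coordinates outside $W$. Taking $u=2(a_W-a'_W)$ gives, for $\psi\ne0$,
$$|\mathbb E\,e^{2\pi i a^\top R_\psi a/p}|^2\le2^{-|W|}+e^{-2(\sqrt{m-1}-|W|)}.$$
Fourier inversion proves (6).

*Step 3: sieve.* Let $\phi$ range over the monic irreducibles of degree at most $\ell$ that do not divide $\chi_{M'}$. Then $\sum_\phi p^{-\deg\phi}\le\ln\ell+1$. Truncate inclusion–exclusion at an odd depth $\rho=\log m+O(1)$. There are $p^{O(\ell\rho)}$ terms, so the errors in (6) sum to $o(1/m)$. By Bonferroni's inequalities, no such $\phi$ divides $\chi_M$ with probability at least
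$$\prod_\phi(1-p^{-\deg\phi})-\frac{(\ln\ell+1)^{\rho+1}}{(\rho+1)!}-o(1/m)\ge\frac1{3\ell}.$$

By Step 1, at a cost of $O(m^{-0.4})$ we may also assume that $M$ shares no low eigenvalue with $M'$, and no high eigenvalue with any $M^{(i)}$. Then all its eigenvalues are high, and no eigenvector has a zero entry. So every $e_i$ is cyclic. ∎

Call $b\in\{0,1\}^m$ *decodable* if it is cyclic and no other $0/1$ vector has the same sequence $(b^\top M^kb)_{k\ge0}$ in $\mathbb F_p$. Call $M$ *good* if it is invertible, every $e_i$ is cyclic, and all but a $2^{-\ell/2}$ fraction of $0/1$ vectors are decodable.

**Lemma 9.** *$M$ is good with probability at least $1/(5\ell)$.*

*Proof.* Put $s=\lceil2m/\ell\rceil$ and $k=\lceil s\log^2m\rceil$, so $k=o(s_0)$. We first exclude linearly independent vectors $u_1,\dots,u_k,u'_1,\dots,u'_k$, each with at most $2s$ nonzero entries, such that
$$u_i^\top Mu'_j=0\quad\text{for all }i,j.\tag{7}$$
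These equations are independent on symmetric matrices, so they have rank at least $k^2-m$ on those with zero diagonal. By (F1), such vectors exist with probability at most $(mp)^{4sk}2^{m-k^2}\le2^{-m}$. Assume that they do not, and that Lemmas 6 and 8 hold.

Then $M$ is invertible and has at most $m$ eigenlines, all high. So at most an $m2^{-\ell}$ fraction of $0/1$ vectors are non-cyclic.

Let $b$ be cyclic and let $b'$ have the same sequence. Write $b'=\sigma b$ with $\sigma\in\mathbb F_p[M]$. Then $(\sigma^2-I)b$ is orthogonal to every $M^jb$, so $\sigma^2=I$. The ring $\mathbb F_p[M]$ is a product of at most $m/\ell$ local rings, in each of which the square roots of $1$ are $\pm1$. So there are at most $2^{m/\ell}$ such $\sigma$. It suffices to show that each set
$$\mathcal B=\{b\in\{0,1\}^m:\sigma b\in\{0,1\}^m,\ \sigma b\ne b\}$$
has density at most $2^{-s}$.

Suppose not. Then any $s$ coordinates support a nonzero difference $z$ of two members of $\mathcal B$. These differences therefore span a space of codimension less than $s$. Both $z$ and $\sigma z$ have entries in $\{0,\pm1\}$. Since $\sigma$ is orthogonal and $p>m$, they have equally many nonzero entries.

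Let $E_\pm$ be the eigenspaces of $\sigma$. They are orthogonal and $M$-invariant. The vectors $z\pm\sigma z\in E_\pm$ have at most $2s$ nonzero entries. As (7) is excluded, for one sign they span fewer than $k$ dimensions. The other eigenspace then has dimension above $m-s-k$. So $\dim E_\pm\le2k$ for this sign.

For $b\in\mathcal B$, the vector $b\pm\sigma b\in E_\pm$ is nonzero, and so is not flat by Lemma 6. Its entries lie in $\{0,1,2\}$ or $\{-1,0,1\}$, according to the sign, so it takes at most $3^{2k}$ values. Each value determines $b$ wherever the entry is not the middle one, which happens more than $s_0$ times. Thus $\mathcal B$ has density at most $3^{2k}2^{-s_0}<2^{-s}$, a contradiction. ∎

### A.5 Reading Eigenvectors from the Tokens

Assume all degrees lie in $\mathcal I$. For a class $S$ with degree $d$ and prime $p$, put
$$m=|S|,\quad T=[n]\setminus S,\quad M=A[S,S],\quad B=A[T,S],\quad A_T=A[T,T].$$
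Let $b_v^\top$ be row $v$ of $B$, and let $D_T=D[T,T]$. Medium and large classes satisfy the size assumptions of A.4.

A *mate* is a graph $H$ on $[n]$ with the same degrees as $G$, and the same tokens of the length $t$ in Theorem 1. We write $A',M',B'$, and so on, for its matrices.

**Lemma 10.** *With high probability there is a family $\mathcal C$ of large classes, of total size*
$$n^{3/4}\log^6n\le N\le2n^{3/4}\log^6n,\tag{8}$$
*such that each $S\in\mathcal C$ has the following properties. Modulo $p$, the matrix $M$ is invertible and all $e_i$ and $b_v$ are cyclic. Every mate has $M'=M$ and $B'=B$.*

*Proof.* Condition on a typical $\mathbf d$. By Lemmas 3 and 9, each medium or large class has a good $M$ with probability $\Omega(\log^{-10}n)$. These events have pairwise covariances $O(n^{-0.05})$. So w.h.p. there are $\Omega(\sqrt n/\log^{10.5}n)$ good classes of each kind. By Lemma 3 and a union bound, w.h.p. every $b_v$ of every good class is decodable.

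Say that $Z\subseteq T$ *pins* $S$ if no nonzero symmetric $\{0,\pm1\}$ matrix $W$ with zero diagonal has $b_v^\top Wb_v\equiv0\pmod p$ for all $v\in Z$. For fixed $W$ and uniform $b$, this congruence has probability at most $3/4$: fix all coordinates except a pair $i,j$ with $W_{ij}\ne0$. Without conditioning, pinning therefore fails with probability at most $3^{m^2}(3/4)^{|Z|}$. By Lemma 3 and union bounds, w.h.p.:

- a fixed union of $\lceil n^{0.43}\rceil$ singleton classes pins every medium class;
- every union of $\lceil n^{0.33}\rceil$ medium classes pins every large class.

For $v\in T$, the number $d_vd^{k+1}r_{k+2}(v)$ is a sum over closed walks of products $\prod_u d/d_u$, where $u$ runs over the $k+1$ intermediate nodes. Each factor is $1$ if $u\in S$, and is divisible by $p$ otherwise. Hence, in $G$ and in every mate,
$$d_vd^{k+1}r_{k+2}(v)\equiv b_v^\top M^kb_v\pmod p.\tag{9}$$

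Taking $k=0$ shows that a mate agrees with $G$ on all pairs meeting a singleton class. For a good medium class, pinning and (9) with $k=1$ then give $M'=M$. Next, (9) for $k<m$, Cayley–Hamilton and decodability give $B'=B$. Repeat the argument for good large classes, pinned by good medium ones. Their total size is $\Omega(n^{3/4}\log^{6.5}n)$, so a subfamily satisfies (8). ∎

Whenever $M$ is invertible modulo $p$, the equation
$$KM=D_T^{-1}B+d\,(D_T^{-1}A_TK-KB^\top K)\tag{10}$$
has a unique solution $K\in\mathbb Z_p^{T\times S}$, since its right side is a $p$-adic contraction. List $S$ first and define
$$X=\begin{pmatrix}I\\ dK\end{pmatrix},\qquad Y=\frac{DX}{d}=\begin{pmatrix}I\\ D_TK\end{pmatrix},\qquad\Lambda=M+dB^\top K.$$
Then (10) gives
$$AX=Y\Lambda,\qquad PX=X\Lambda/d.\tag{11}$$
The columns of $X$ span the dominant $p$-adic invariant subspace of $P$.

**Lemma 11.** *Let $S$ have the properties in Lemma 10, and let $J\ge1$ satisfy $J+2m\le t$. Then every mate satisfies $(A-A')X\equiv0\pmod{p^J}$.*

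*Proof.* The matrix $\Omega=Y^\top X$ is symmetric and congruent to $I$ modulo $p$. Also $\Omega\Lambda=X^\top AX$ is symmetric. So the projection $\Pi=X\Omega^{-1}Y^\top$ commutes with $Q=dP$. Both have entries in $\mathbb Z_p$. Since $D_TK\equiv BM^{-1}$,
$$Q\equiv\begin{pmatrix}M&B^\top\\0&0\end{pmatrix}\equiv Q\Pi\pmod p.$$
Thus $Q^k(I-\Pi)=(Q(I-\Pi))^k\equiv0\pmod{p^k}$. Writing $z_v$ for row $v$ of $Y$, we obtain
$$d_vd^{k-1}r_k(v)\equiv z_v\Lambda^k\Omega^{-1}z_v^\top\pmod{p^{k-1}}.\tag{12}$$

Work over $\mathcal O=\mathbb Z/p^J\mathbb Z$. The form $\langle z,\tilde z\rangle=z\Omega^{-1}\tilde z^\top$ is nondegenerate, and right multiplication by $\Lambda$ is self-adjoint. Modulo $p$, the row $z_v$ is $e_v^\top$ or $b_v^\top M^{-1}$. So $z_v,z_v\Lambda,\dots,z_v\Lambda^{m-1}$ is a basis of $\mathcal O^m$. The same holds for the mate, and (12) gives
$$\langle z_v\Lambda^k,z_v\rangle=\langle z'_v\Lambda'^k,z'_v\rangle'\qquad(J<k\le J+2m).\tag{13}$$

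Let $f,f'$ be the characteristic polynomials of $\Lambda,\Lambda'$. By (13), $z_vf'(\Lambda)$ is orthogonal to the basis $z_v\Lambda^{J+1},\dots,z_v\Lambda^{J+m}$. So it vanishes, and $f'=f$. Since $f(0)$ is a unit, the common recurrence extends (13) to every $k\ge0$.

Fix a node $o$. Write $z_v=z_o\alpha_v(\Lambda)$ and $z'_v=z'_o\alpha'_v(\Lambda')$, with $\alpha_v,\alpha'_v\in\mathcal O[x]/(f)$. Equation (13) at $o$ and $v$ gives
$$\langle z_o(\alpha_v^2-\alpha_v'^2)(\Lambda),z_o\Lambda^k\rangle=0\quad\text{for all }k,$$
so $\alpha_v^2=\alpha_v'^2$. Modulo $p$, these two elements are equal, and they are units because $z_v$ is cyclic. Hence $\alpha_v+\alpha'_v$ is a unit, and $\alpha_v=\alpha'_v$.

Let $\Phi$ be the invertible matrix with $z_o\Lambda^k\Phi=z'_o\Lambda'^k$ for all $k$. Then $Y'=Y\Phi$ and $\Phi\Lambda'=\Lambda\Phi$. Since $dD^{-1}$ is $p$-integral, also $X'=X\Phi$. By (11),
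$$A'X\Phi=Y'\Lambda'=Y\Lambda\Phi=AX\Phi.$$
Cancel $\Phi$. ∎

### A.6 The Eigenvectors Determine Every Row

Put $J_*=\lceil n^{1/4}/\log^5n\rceil$. Fix a typical $\mathbf d$ and a family $\mathcal C$ of classes whose total size $N$ satisfies (8). For a vector $w$, let $\mathcal E_J$ be the event that, for every class in $\mathcal C$,
$$M\text{ is invertible modulo }p\quad\text{and}\quad w^\top X\equiv0\pmod{p^J}.$$

**Proposition 12.** *Given $\mathbf d$, the probability that $\mathcal E_{J_*}$ holds for some nonzero $w\in\{0,\pm1\}^n$ vanishing on $\bigcup\mathcal C$ is at most $2^{-n^{0.53}}$.*

*Proof.* First let $w$ have at most $n^{1/5}$ nonzero entries. The event $\mathcal E_2$ forces $\sum_vw_vA_{vs}/d_v\equiv0$ modulo the relevant prime, for every $s\in\bigcup\mathcal C$. Use $\lceil n^{0.54}\rceil$ such nodes $s$. Without conditioning, these events are independent and each has probability at most $1/2$. Lemma 3 and a union bound give total probability $2^{-\Omega(n^{0.54})}$ for all such $w$.

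Now fix $w$ with larger support. Take blocks of size $h=\lfloor n/4\rfloor$ outside $\bigcup\mathcal C$, with at least $n^{1/5}$ support nodes in $V_0$.

Partition the graphs with degrees $\mathbf d$ into at most $n^{2n}$ *cells*, according to the row and column sums of the three sources. Discard cells of unconditional probability below $n^{-5n}$. This costs conditional probability at most $n^{-n}$. In any remaining cell, $\eta$ and the sources are independent and uniform on sets of density at least $n^{-5n}$.

We work in such a cell and prove
$$\Pr(\mathcal E_{J_*})\le2^{-38h}.\tag{14}$$
A union bound over the $3^n$ vectors $w$ then finishes the proof.

**Step 1: a forward chain from $w$.** Put $w_0=w$, $y_k=D^{-1}w_k$ and $w_{k+1}=Ay_k$. By (11),
$$w_k^\top X=d^{-k}w^\top X\Lambda^k.\tag{15}$$
Suppose $\mathcal E_J$ holds, $k<J$, and $w_k$ is $p$-integral. Then (15) makes $(w_k)_S$ divisible by $p$, so $y_k$ and $w_{k+1}$ are $p$-integral. By induction, on $\mathcal E_J$ the vectors $y_0,\dots,y_{J-1}$ are integral at every prime of $\mathcal C$.

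The entries of $y_k=P^ky_0$ always lie in $[-1,1]\cap L^{-k-1}\mathbb Z$. So the number of possible lists of answers to $y_0,\dots,y_{J_*}$ is at most
$$2^{O(nJ_*^2\log L)}\le2^{O(n^2/\log^8n)}.\tag{16}$$

We claim that $y_0$, asked first, is $2^{-40h}$-fresh for each prime. Modulo $p$, it is nonzero on at least $n^{1/5}$ nodes of $V_0$, and takes each nonzero value at most $2n^{0.9}$ times. So there are $R=\lceil\log^2n\rceil$ disjoint pairs in $V_0$, on each of which its two values differ.

Pair up the rows of $A[V_1,V_0]$. A row pair and one of these column pairs form a *switch* if their $2\times2$ submatrix is a permutation matrix. For an unconditioned source, switches occur independently with probability $1/8$. So at least $h/5$ row pairs have at least $R/16$ switches each, except with probability $e^{-\Omega(Rh)}$. This bound survives the factor $n^{5n}$ from conditioning on the cell.

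Flipping a switch preserves the cell. Given everything except the orientations of the switches, those orientations are therefore independent and uniform. Apply (F2) to one row from each of the $h/5$ pairs. Every value of $\xi_0y_0$ then has probability at most $O(1/\log n)^{h/5}\le2^{-141h}$. This proves the claim.

**Step 2: backward chains from the eigenvectors.** On $\mathcal E_0$, expand each $K$ uniquely as
$$K=\sum_{j\ge0}d^jK_jM^{-j-1},$$
where $K_j$ has entries in $\{0,\dots,p-1\}$. Substitute this in (10) and reduce modulo $p^{j+2}$. The matrix $K_{j+1}$ occurs only in the term $d^{j+1}K_{j+1}M^{-j-1}$. The product $A_TK_j$ occurs only in $d^{j+1}D_T^{-1}A_TK_jM^{-j-1}$. Hence
$$K_0\equiv D_T^{-1}B,\qquad K_{j+1}\equiv D_T^{-1}A_TK_j+F_j\pmod p,\tag{17}$$
where $F_j$ is determined by $M,B,K_0,\dots,K_j$ and $A_TK_0,\dots,A_TK_{j-1}$. Both $M$ and $B$ are part of $\eta$.

Put $j_0=\lfloor n/(N\log^7n)\rfloor$. Consider a process that does not ask the vectors $y_k$. In round $j<j_0$ it asks the columns of $K_j$, extended by zero on $S$, for all classes in a fixed order. By (17), these queries form $N$ chains, which we run backwards. The answers have $O(j_0Nn\log n)=O(n^2/\log^6n)$ bits.

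Let $\mathcal T\subseteq\mathcal E_0$ be the event that every round has at least $N/2$ queries that are $2^{-h/10}$-fresh. We claim that
$$\Pr(\mathcal E_0\setminus\mathcal T)\le2^{-40h}.\tag{18}$$

For round 0, fix the sources and temporarily let $\eta$ be unconstrained, keeping $D$ fixed. Given the earlier columns on the blocks, staleness of the column for node $s$ confines $A[V_0,s]$ to $2^{h/5}$ of its $2^h$ values, by Lemma 4. Back in the cell, at least $N/4$ columns are therefore stale with probability at most $n^{5n}2^N2^{-hN/5}$.

For each later round, fix the inactive sources of the preceding round and apply Lemma 5 to its queries in order. More than $\log n$ chains pass from fresh to stale with probability at most $(N2^{-h/10})^{\log n}$. Since $j_0\log n\le N/4$, this proves (18).

Let $Z_j$ be the $h\times N$ array formed by the rows $V_{-j-1}$ of all the matrices $K_{j+1}$. Let $\Sigma_j$ consist of $\eta$, all answers before round $j$, and the answers of the two inactive sources in round $j$. For any fixed functions $\phi_j$,
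$$\Pr\big(\mathcal T\text{ and }Z_j=\phi_j(\Sigma_j)\text{ for all }j<j_0\big)\le2^{-j_0Nh/20}.\tag{19}$$
To see this, let the inactive sources answer first in each round. This does not change the states of the active source. By (17), each predicted column prescribes the active source's product with its query modulo $p$. At a fresh query, the prediction succeeds with conditional probability at most $2^{-h/10}$. Freshness is known before the answer, and the event in (19) requires success at the first $\lceil j_0N/2\rceil$ fresh queries.

**Step 3: the chains meet.** Fix a multiple $J$ of 3 with $3j_0\le J\le J_*-3$. For $j<j_0$, put $k=J-j-2$. Let $\mathcal H_j$ be the history obtained by revealing $\eta$ and asking
$$y_0,\ K_0,\ y_1,\ K_1,\ \dots,\ y_j,\ K_j,\ y_{j+1},\ y_{j+2},\ \dots,\ y_k.$$
Here $K_i$ stands for the whole of round $i$. We omit the answer of the active source to $y_k$, and the answers of the active source to $K_j$. These two sources are, respectively,
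$$\xi=A[V_{k+1},V_k],\qquad\xi'=A[V_{-j-1},V_{-j}]=A[V_{k+1},V_{k+2}].$$
They are distinct, and hence independent given $\mathcal H_j$.

The history determines $w_k$ and each $X$ modulo $p^{j+2}$. If $w_k$ is not integral at some prime of $\mathcal C$, then $\mathcal E_J$ fails. Otherwise (15) decides whether it holds. So $\mathcal H_j$ determines $\mathcal E_J$.

Put $c=\lceil h/\log^2h\rceil$. Let $\mathcal G_j$ be the event that $\mathcal E_J$ holds and that $y_k$ is $(c,2^{-c})$-fresh in this process, for every prime of $\mathcal C$. This event is also determined by $\mathcal H_j$. The $y_i$ form a forward chain for as long as they are $p$-integral. Use Step 1, and apply Lemma 5 with $2^{-40h}$-freshness at all steps before the last. A union bound over steps and primes gives
$$\Pr(\mathcal E_J\setminus\mathcal G_j)\le n^22^{-40h}.\tag{20}$$

Call a value of $Z_j$ *heavy* if its conditional probability given $\mathcal H_j$ is at least $2^{-Nh/100}$, and *light* otherwise. Each history has at most $2^{Nh/100}$ heavy values, which we list in a fixed order.

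The history $\mathcal H_j$ is a function of $\Sigma_j$ and the answers to $y_0,\dots,y_{J_*}$. Guess those answers, and guess the index of a heavy value for each $j$. Each such guess defines functions $\phi_j$ as in (19). Since $j_0Nh=\Theta(n^2/\log^7n)$, equations (16) and (19) give
$$\Pr(\mathcal T\text{ and every }Z_j\text{ is heavy})\le2^{O(n^2/\log^8n)+j_0Nh/100-j_0Nh/20}\le2^{-40h}.\tag{21}$$

**Step 4: a light value gives a new test.** We show that, on $\mathcal G_j$,
$$\Pr(\mathcal E_{J+2}\text{ and }Z_j\text{ is light}\mid\mathcal H_j)\le2^{-N/300}.\tag{22}$$

Fix the history. Now $w_{k+1}$ is a function of $\xi$, and varies only on $V_k\cup V_{k+1}$. Each $K_{j+1}$ is a function of $\xi'$, and varies only on $V_{k+1}\cup V_{k+2}$.

By (15), $\mathcal E_{J+2}$ implies $w_{k+1}^\top X\equiv0\pmod{p^{j+3}}$. This prescribes $(w_{k+1})_T^\top K_{j+1}$ modulo $p$ in terms of $w_{k+1}$ and the known matrices $M,K_0,\dots,K_j$.

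Let $u(\xi)$ be the restriction of $w_{k+1}$ to $V_{k+1}$, and let $Z_j^S$ consist of the columns of $Z_j$ belonging to $S$. Splitting the product by blocks, we find functions $\alpha_S,\beta_S$ such that $\mathcal E_{J+2}$ implies
$$u(\xi)^\top Z_j^S\equiv\alpha_S(\xi)+\beta_S(\xi')\pmod p\qquad\text{for all }S\in\mathcal C.\tag{23}$$

Let $\nu(\xi')$ be the probability of (23) over $\xi$ if $Z_j$ is light, and zero otherwise. Draw $q=h-c$ independent copies of $\xi$. By freshness, each new $u$ lies in the span of its predecessors modulo some prime of $\mathcal C$ with probability at most $N2^{-c}$. Consider the event that $Z_j$ is light, all copies satisfy (23), and their vectors $u$ are independent modulo every prime of $\mathcal C$. Its probability is at least $\mathbb E(\nu-N2^{-c})_+^q$.

For an upper bound, fix copies with this independence property. The tuple $(\beta_S)_S$ has at most $n^N$ values. For each, (23) leaves at most $n^c$ possibilities for each column of $Z_j$. Therefore
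$$\mathbb E(\nu-N2^{-c})_+^q\le n^{(c+1)N}2^{-Nh/100}\le2^{-Nh/200}.$$
Jensen's inequality gives $\mathbb E\nu\le N2^{-c}+2^{-N/200}$. Since $N=o(c)$, this proves (22).

**Step 5: iteration.** Combine (18) and (20)–(22), using $\mathcal G_j\subseteq\mathcal E_J$. We obtain
$$\Pr(\mathcal E_{J+3})\le\Pr(\mathcal E_{J+2})\le j_02^{-N/300}\Pr(\mathcal E_J)+2^{-39h}.$$
Since $j_0=o(J_*)$, this can be iterated at least $J_*/4$ times. Since $NJ_*\ge n\log n$, the result is (14). ∎

### A.7 Proof of Theorem 1

There are at most $2^{|\mathcal I|}=2^{O(\sqrt{n\log n})}$ families of classes. So w.h.p. the event in Proposition 12 fails for every family satisfying (8). Assume this, together with Lemmas 1, 2 and 10.

Let the tokens of $H$ be within $2^{-n^{3/4}\log^{20}n}$ of those of $G$. By Lemma 2, the degrees agree. All tokens of both graphs then have entries in $L^{-t}\mathbb Z$, and $t\log L=O(n^{3/4}\log^{19.5}n)$. So the tokens agree exactly, and $H$ is a mate.

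Take $\mathcal C$ from Lemma 10. Every row $w^\top$ of $A-A'$ has entries in $\{0,\pm1\}$ and vanishes on $\bigcup\mathcal C$. Each class in $\mathcal C$ has $J_*+2m\le t$, so Lemma 11 gives $w^\top X\equiv0\pmod{p^{J_*}}$. By Proposition 12, $w=0$. Hence $H=G$. ∎

### A.8 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Restrict to graphs whose degrees lie in $\mathcal I$ and which have $\lambda=O(n^{-1/2})$ in (2). We show that each of the three inputs takes $2^{o(n^2)}$ values on these graphs.

1. The entries lie in $[0,1]\cap L^{-t}\mathbb Z$. So the input has $O(nt^2\log L)=O(n^2/\sqrt{\log n})$ bits.
2. The entries are integers between $0$ and $n^t$. So the input has $O(nt^2\log n)=O(n^2/\log n)$ bits.
3. A stationary probability has denominator below $n^2\le2^b$. It is therefore at distance at least $2^{-b-1}n^{-2}$ from every rounding boundary. By (2), all but the first $O(b/\log n)$ coordinates of a token round to the same value as it does. So the degrees and $O(nb^2/\log n)$ further bits determine the input.

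The decoder thus has $2^{o(n^2)}$ possible outputs on these graphs. By Hoeffding's inequality, $G$ is within $(\frac12-\varepsilon)\binom n2$ pairs of a relabelling of one of them with probability at most
$$2^{o(n^2)}\,n!\,e^{-2\varepsilon^2\binom n2}.$$
This is $o(1)$ if $\varepsilon\to0$ slowly enough. ∎

*Proof of Corollary 3.* For fixed $n$ and $t$, there are finitely many possible tokens. A sufficiently wide two-layer ReLU network represents any function on a finite set. Let the first layer map each token to its indicator vector. Uniform attention in the second layer computes the histogram of tokens, and its MLP applies any desired function of the token and the histogram.

By Theorem 1, the histogram determines the isomorphism class of almost every graph. This gives every invariant task. If two nodes of such a graph had equal tokens, Theorem 1 would make their transposition an automorphism. A random graph has such an automorphism with probability at most $\binom n22^{-(n-2)}$. So w.h.p. sorting the tokens gives a canonical labelling, and the MLP can output either tokenization in that labelling.

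For the last claim, give each isomorphism class an independent uniform sign. Each class has mass at most $\mu=n!\,2^{-\binom n2}$. By the second moment, the expected absolute signed mass of the graphs producing any one input is at most $\sqrt\mu$. Almost all graphs produce one of $2^{o(n^2)}$ inputs. So the expected advantage of the best predictor is at most $o(1)+2^{o(n^2)}\sqrt\mu=o(1)$, and some choice of signs gives the required task. ∎
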